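\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\LL}{\mathbb L}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
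\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{On analytic and rational solutions of one-parameter Lur'e equations
for implicit difference equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Kalman--Yakubovich--Popov (KYP) inequality and the Lur'e equation
for regular implicit difference equations that depend analytically on one real
parameter and whose system space has constant dimension. The Popov function is
only assumed to be positive semidefinite. Its rank may drop below the generic
value $q$, and eigenvalues of the palindromic pencil may collide on the unit
circle. We prove an analogue of Rellich's theorem: near a parameter value at
which the system is controllable, or sign-controllable with a nonsingular Popov
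function, the Lur'e equation with $q$ rows has an analytic solution with complex
entries. For controllable families, such a solution exists on a whole compact
interval if and only if the palindromic pencil satisfies a parity condition, and
$q+1$ rows always suffice, also over the reals. For explicit systems with
polynomial coefficients that are controllable at some parameter value,
nonnegativity of the Popov function on a compact interval is equivalent to the
existence of a rational solution of the KYP inequality whose degree obeys an
explicit polynomial bound. This yields an exact semidefinite test of polynomial
size. With two parameters, or with $C^\infty$ dependence on one parameter, even
continuous solutions can fail to exist.
\end{abstract}

\section{Introduction}

Consider the problem of minimizing the cost functional
\begin{equation}\label{eq:cost}
 \sum_{j=0}^\infty \begin{pmatrix}x_j\\u_j\end{pmatrix}^*\Pi(t)
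 \begin{pmatrix}x_j\\u_j\end{pmatrix},\qquad
 \Pi=\mat{Q&S\\S^*&R}=\Pi^*,
\end{equation}
subject to the implicit difference equation
\begin{equation}\label{eq:ide}
 E(t)x_{j+1}=A(t)x_j+B(t)u_j,\qquad x_j\in\K^n,\quad u_j\in\K^m,
\end{equation}
with $Ex_0$ prescribed and $Ex_j\to0$. Here $\K\in\{\R,\C\}$ and the pencil
$zE(t)-A(t)$ is regular. The real parameter $t$ may be a step size, an uncertain
physical constant, or the spatial frequency of a lattice system.

For fixed $t$, Bankmann and Voigt \cite{BV} analyze this problem without
definiteness assumptions. Their tools are the \emph{KYP inequality}
\begin{equation}\label{eq:kyp}
 \cM_t(X):=\mat{A^*XA-E^*XE&A^*XB\\B^*XA&B^*XB}+\Pi\ \succeq_{\cV_t}0,
 \qquad X=X^*,
\end{equation}
on the system space $\cV_t$, and the \emph{Lur'e equation with $p$ rows}
\begin{equation}\label{eq:lure}
 \cM_t(X)=_{\cV_t}\mat{K&L}^*\mat{K&L},\qquad X=X^*,\quad
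 \mat{K&L}\in\K^{p\times(n+m)}.
\end{equation}
If the system is R-controllable, then \eqref{eq:kyp} is solvable exactly when
the \emph{Popov function}
\[
 \Phi_t(z)=\mat{(zE-A)^{-1}B\\I_m}^\sim\Pi\mat{(zE-A)^{-1}B\\I_m}
\]
is positive semidefinite on the unit circle. The number $p$ is at least the rank
of $\Phi_t$, and solutions that attain this bound are related in \cite{BV} to
deflating subspaces of the palindromic pencil
\begin{equation}\label{eq:pal}
 z\cA^*-\cA=\mat{0&zE-A&-B\\zA^*-E^*&(z-1)Q&(z-1)S\\zB^*&(z-1)S^*&(z-1)R}.
\end{equation}
The canonical form of this pencil is discontinuous in $t$. It is therefore not
clear whether the solutions for different $t$ can be chosen to fit together.

Earlier results on analytic or polynomial dependence exclude the critical
situations. The stabilizing solution of a Riccati equation is analytic in the
data \cite{Delchamps}. For the maximal solution, Ran and Rodman \cite{RR} prove
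analyticity in one parameter if the number of eigenvalues on the stability
boundary is constant; see also \cite[Chapter~11]{LR}. Without that assumption
the maximal solution can behave like $|t|^{1/2}$. Strict parameter-dependent
matrix inequalities have polynomial solutions on compact sets \cite{Bliman}, and
a parameter-dependent KYP lemma for strict inequalities is given in
\cite{Gusev}. These approximation arguments need a positive margin, and the
degree they produce depends on it. Degree bounds that need no margin are known
for the Lyapunov inequality with one parameter \cite{ZTI,Chesi}, where a
solution comes from a linear equation. We are not aware of such a bound for the
KYP inequality.

The closest algebraic results concern sums of squares. A nonnegative analytic
germ in two variables is a sum of two squares \cite{BR}. A nonnegative
polynomial in two variables is a sum of four squares with denominators in only
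one variable \cite{Hilbert,Landau}, and on a strip there are weighted
representations without denominators \cite{Marshall}. Semidefinite matrix
polynomials over real fields are treated in \cite{Djokovic,FRS}. For real
symmetric matrix polynomials without a parameter, one additional row suffices
for a factorization, and square factorizations are governed by the determinant
\cite{BPSV,HS}. Section~\ref{sec:fact} follows this tradition and rests on
theorems of Tsen, Witt and Pfister.

Our aim is a theory of \eqref{eq:kyp} and \eqref{eq:lure} for one-parameter
families that needs neither a margin nor a constant spectral structure. Suppose
that the data are real-analytic in $t$, that $\dim\cV_t$ is constant, and that
each $\Phi_t$ is positive semidefinite on the unit circle. Let $q$ be the
generic rank of $\Phi_t$. After the preparations in Sections~\ref{sec:prelim}
and~\ref{sec:fact}, we prove the following in Section~\ref{sec:lure}.
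\begin{enumerate}[label=(\alph*)]
\item If the system at $t_0$ is R-controllable, or sign-controllable with
$\det\Phi_{t_0}\not\equiv0$, then \eqref{eq:lure} with $q$ rows has an analytic
solution near $t_0$ over $\K=\C$ (Theorem~\ref{thm:local}). In Rellich's theorem
\cite{Rellich}, analytic eigenvalues are obtained by giving up their ordering.
Here one gives up maximality of the solution.
\item If the system is R-controllable for all $t$ near a compact interval, then
\eqref{eq:lure} with $q+1$ rows has an analytic solution on the whole interval,
over either field. A solution with $q$ rows exists if and only if the
self-reciprocal irreducible factors of \eqref{eq:pal} other than $z\pm1$ have
even multiplicity (Theorem~\ref{thm:global}).
\end{enumerate}
Section~\ref{sec:kyp} turns to certificates that can be computed.
\begin{enumerate}[label=(\alph*),resume]
\item If $E=I_n$, the data are polynomials of degree at most $\delta$, and the
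system is controllable for one $t$, then on a compact interval \eqref{eq:kyp}
has a rational solution of degree at most $4n^2(n+1)(2n+m+1)\delta$. It has no
pole in the interval at which the system is controllable
(Theorem~\ref{thm:degree}).
\item Suppose that the family is sign-controllable on a compact interval, that
the frequency condition is strict except at finitely many $t$, and that one of
the conditions in (a) holds at each exception. Then \eqref{eq:kyp} has a
polynomial solution (Theorem~\ref{thm:poly}).
\end{enumerate}
That section ends with examples that delimit these results.
Section~\ref{sec:appl} contains consequences for optimal control, Riccati
equations and worst-case gains.

\paragraph{Nomenclature.}
For a rational matrix we put $G^\sim(z)=G(1/\bar z)^*$. The relations
$\succeq_\cV$ and $=_\cV$ refer to the restrictions of Hermitian forms to $\cV$.
By $\Phi_t\succeq0$ we mean that $\Phi_t(z)\succeq0$ whenever $|z|=1$ and
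$\det(zE-A)\ne0$. If $V$ has full column rank, then $V^+=(V^*V)^{-1}V^*$. For a
subset $\Omega$ of the Riemann sphere,
$\Omega^\sharp=\{1/\bar z: z\in\Omega\}$.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Parameter Fields}
We treat three choices of a parameter set $J$ and a field $k$ at once.
\begin{enumerate}[label=(P\arabic*)]
\item $J$ is a compact interval or a point, and $k$ consists of the germs along
$J$ of meromorphic functions that are real on $\R$. Here ``for all $t$'' means
for all $t$ in some real neighborhood of $J$.
\item $J=\R$, and $k$ consists of the $2\pi$-periodic functions that are
meromorphic near $\R$ and real on $\R$.
\item $J=\R$ and $k=\R(t)$.
\end{enumerate}
We put $k_\R=k$ and $k_\C=k(\ii)$. A matrix over $k_\K$ is \emph{pole-free} if
it has no pole on $J$. ``Almost all $t$'' means all $t$ outside a discrete set.
We write $(b,c)$ for a quaternion algebra. If it splits, then the equations
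$\xi^2-b\eta^2=c$ and $b\xi^2+c\eta^2=1$ are solvable \cite{Lam}.

\begin{lemma}\label{lem:field}
In each of the cases {\rm(P1)--(P3)} the following holds.
\begin{enumerate}[label=(\alph*)]
\item If $p\in k[y]$ satisfies $p(t,y)\ge0$ for almost all $t$ and all $y\in\R$,
then $p$ is nonnegative on every real closure of $k$.
\item Let $\F$ be a finite extension of $k$. Every sum of squares in $\F$ is a
sum of two squares. If $b\ne0$ is such a sum, then $(b,c)$ splits for all
$c\in\F\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=t$ in (P1) and (P3), and $v=\tan(t/2)$ in (P2).

(a) After its zeros and poles on $J$ are divided out, a nonzero element of $k$
in (P1) or (P2) has constant sign. So it is an element of $\R(v)$ times a
square, and an ordering of $k$ is determined by its restriction to $\R(v)$. Each
ordering of $\R(v)$ is given by the sign immediately to one side of a point of
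$\R\cup\{\infty\}$. In (P1) this point lies in $J$, since polynomials that are
positive on $J$ are squares in $k$. Thus the signs of finitely many elements in
an ordering of $k$ are their signs on some interval of parameters. By the
Tarski--Seidenberg theorem, nonnegativity of $p$ is decided by finitely many
such signs.

(b) We first show that every quaternion algebra $(b,c)$ over a finite extension
$\F$ of $k(\ii)$ splits. In (P3) this is Tsen's theorem \cite{GS}. Otherwise let
$\LL$ be a finite Galois extension of $k(\ii)$ containing
$\F(\sqrt b,\sqrt c)$. It defines a Galois covering, with finitely many branch
points, of a disc (P1) or an annulus (P2) in the $v$-sphere. This covering
extends to the whole sphere if we allow one more branch point in each
complementary disc. By Riemann's existence theorem \cite{Forster}, the function
field $\LL_1$ of the resulting compact surface is a subfield of $\LL$, and
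restriction identifies $\operatorname{Gal}(\LL/k(\ii))$ with
$\operatorname{Gal}(\LL_1/\C(v))$. By Galois theory, $b$ and $c$ agree up to
squares in $\F$ with elements of $\F\cap\LL_1$. Tsen's theorem applies to this
field.

The rest is an argument of Pfister. Let $\F$ be finite over $k$. We may assume
$\ii\notin\F$. If $b\neq0$ is a sum of two squares, then it is the norm of some
$\beta\in\F(\ii)$. So $(b,c)$ is the corestriction of the split algebra
$(\beta,c)$ \cite{GS}, and it splits. If also $1+b\ne0$, then $(1+b,b)$ and
$(1+b,-b)$ both split. Hence $(1+b,-1)$ splits, that is, $1+b$ is a sum of two
squares. Induction on the number of squares completes the proof.
\end{proof}

\subsection{System Space}
The \emph{system space} $\cV_t$ is the smallest subspace of $\K^{n+m}$ that
contains all values $(x_j,u_j)$ of all solutions of \eqref{eq:ide} on
$j\ge0$. We put $\cZ_t=\mat{E&0}\cV_t$. Then $\mat{A&B}\cV_t\subseteq\cZ_t$, so
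\eqref{eq:kyp} involves only the compression of $X$ to $\cZ_t$. Our standing
assumption is:
\begin{enumerate}[label=(A)]
\item The matrices $E,A,B,\Pi$ are pole-free. For all $t$ the pencil $zE-A$ is
regular, and $\dim\cV_t=n_1+m$ does not depend on $t$.
\end{enumerate}
The second sentence holds automatically if $E=I_n$. In general it allows the
rank of $E$ and the index of $zE-A$ to change. The rank of $\Phi_t$ over $\C(z)$
has the same value $q$ for almost all $t$.

\begin{lemma}\label{lem:red}
Assume {\rm(A)} and let $t_0\in J$. Near $t_0$ there are analytic matrices
$A_s,B_s$ and analytic basis matrices $V$ of $\cV_t$ and $Z$ of $\cZ_t$ such
that
\[
 \mat{zE-A&-B}V=Z\mat{zI_{n_1}-A_s&-B_s}.
\]
The matrices $\mat{\lambda E-A&B}$ and $\mat{\lambda I-A_s&B_s}$ lose row rank
at the same $\lambda\in\C$.
\end{lemma}

\begin{proof}
By the feedback equivalence form \cite[Sections~2.2 and~2.3]{BV} there is a
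constant matrix $F_0$ such that $\det(zE-A-BF_0)$ has degree $n_1$ at $t_0$.
Take the spectral projectors for a large circle. They give analytic coordinates
near $t_0$ in which, with $v=u-F_0x$, the system reads
\[
 x^1_{j+1}=A_sx^1_j+B_sv_j,\qquad E_2x^2_{j+1}=x^2_j+B_2v_j .
\]
Solutions with $v_j=0$ and $x_j^2=0$ for $j\ge1$ show that $\cV_t$ contains all
vectors $(x^1,-B_2v,v)$. By (A) it contains no others. Solutions with $v_j=0$
for $j\ne1$ and $x^2_j=0$ for $j\ge2$ now give $E_2B_2=0$. A nonzero eigenvalue
of $E_2$ would give a solution with $v=0$ and $x^2\ne0$, so $E_2$ is nilpotent.
All assertions follow.
\end{proof}

We call $(A_s,B_s,V^*\Pi V)$ the \emph{explicit part}. Its Popov function is
$\Theta^\sim\Phi_t\Theta$ for an invertible rational matrix $\Theta$, since both
functions represent $\Pi$ on the rational kernel of $\mat{zE-A&-B}$. A solution
$X$ of \eqref{eq:kyp} gives the solution $Z^*XZ$ for the explicit part.
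Conversely, a solution $(X_s,K_s,L_s)$ for the explicit part gives the solution
\begin{equation}\label{eq:lift}
 X=(Z^+)^*X_sZ^+,\qquad \mat{K&L}=\mat{K_s&L_s}V^+
\end{equation}
of \eqref{eq:lure}.

\subsection{Controllability}
A number $\lambda\in\C$ is an \emph{uncontrollable mode} if
$\rk\mat{\lambda E-A&B}<n$. The system is \emph{R-controllable} if it has no
such mode; for $E=I_n$ we say \emph{controllable}. It is
\emph{sign-controllable} if $\lambda\bar\mu\ne1$ for all uncontrollable modes
$\lambda,\mu$, equal or not. In particular, stabilizable systems are
sign-controllable.

\begin{lemma}\label{lem:bound}
Assume {\rm(A)} and let the system be R-controllable at $t_0$. For $t$ near
$t_0$, the solutions $X$ of \eqref{eq:kyp} that vanish on $\cZ_t^\perp$ are
uniformly bounded. The bound is uniform for $\Pi$ in a bounded set.
\end{lemma}

\begin{proof}
Otherwise we pass to the explicit part, normalize, and take a limit as
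$t\to t_0$. We obtain $X_s\ne0$ that solves the KYP inequality at $t_0$ with
zero weight. Then $x^*X_sx$ is nondecreasing along all trajectories. Every state
lies on a trajectory from $0$ to $0$, so $X_s=0$, a contradiction.
\end{proof}

\begin{example}\label{ex:run}
Let $E=I_2$, $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and
$B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$. For $x=(\xi_1,\xi_2)$
put $w_0=\xi_1+2\xi_2+u$, $w_1=u-\xi_1$ and $w_2=\xi_1-2\xi_2+u$. Consider the
stage cost
\[
 |w_2|^2+c|w_1|^2+t^2|w_0|^2,\qquad c\in\{0,2\}.
\]
On the kernel of $\mat{zI-A&-B}$ we have $w_l=s^lw_0$ with $s=(z-1)/(z+1)$.
Solutions of \eqref{eq:lure} with one row are given, up to a unimodular factor,
by $Kx+Lu=w_2+\alpha w_1+\beta w_0$, where
$|-\omega^2+\ii\alpha\omega+\beta|^2=\omega^4+c\omega^2+t^2$ for all
$\omega\in\R$. This means
\begin{equation}\label{eq:run}
 \alpha\in\R,\qquad \alpha^2-2\Real\beta=c,\qquad \alpha\Imag\beta=0,\qquad
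 |\beta|^2=t^2 .
\end{equation}
For $t\ne0$ the stabilizing solution has $\beta=|t|$ and
$\alpha=\sqrt{c+2|t|}$. It has no differentiable extension to $t=0$.
\end{example}

\section{Factorization of Nonnegative Matrix Polynomials}\label{sec:fact}

We use the variable $s$ with $z=(1+s)/(1-s)$ and the principal ideal domain
$\Lambda=k_\K[s]$. In this variable, $P^\sim$ arises from $P$ by conjugate
transposition of the coefficients and the substitution $s\mapsto-s$. We call
$P=P^\sim\in\Lambda^{m\times m}$ \emph{nonnegative} if
$P(t,\ii\omega)\succeq0$ for almost all $t$ and all $\omega\in\R$. We write
$f\doteq g$ if $f$ and $g$ differ by a nonzero factor in $k_\K$.

An irreducible $\psi\in\Lambda$ is \emph{self-conjugate} if
$\psi^\sim\doteq\psi$. It is \emph{critical} if $\psi(\ii\omega)=0$ for some
$\omega$ in a real closure of $k$. For example, $s$ is critical. By
Lemma~\ref{lem:field}(a),
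\begin{equation}\label{eq:crit}
 \text{a critical $\psi$ has even multiplicity in every nonnegative
 $p\in\Lambda\setminus\{0\}$.}
\end{equation}

Let $P$ be nonnegative of rank $q$. Its kernel is a direct summand of
$\Lambda^m$. So there is a unimodular $U$ with
\begin{equation}\label{eq:P0}
 U^\sim PU=\diag(P_0,0),\qquad P_0\in\Lambda^{q\times q},\qquad
 \Delta:=\det P_0\ne0 .
\end{equation}
Up to a factor in $k_\K$, $\Delta$ is the product of the nonzero invariant
polynomials of $P$. Since $\Delta^\sim=\Delta$, there is an $f\in\Lambda$ with
$\Delta\doteq f^\sim f$ if and only if every self-conjugate irreducible factor
of $\Delta$ has even multiplicity.

\begin{proposition}\label{prop:fact}
Let $P$ be nonnegative of rank $q$, with $P_0$ and $\Delta$ as in
\eqref{eq:P0}.
\begin{enumerate}[label=(\alph*)]
\item If $\Delta\doteq f^\sim f$, then $P_0=W_0^\sim DW_0$, where
$W_0\in\Lambda^{q\times q}$, $\det W_0\doteq f$, and $D\in k^{q\times q}$ is
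diagonal and nonnegative. If $\K=\C$, or in case {\rm(P1)}, we can take $D=I_q$.
\item There is always a $W\in\Lambda^{(q+1)\times m}$ with $P=W^\sim W$.
\item If $\K=\C$ and $J$ is a point, then $\Delta\doteq f^\sim f$ for some
$f\in\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use induction on $\deg f$. Let $\deg f=0$. Among all matrices that are
unimodularly congruent to $P_0$, choose one for which the degrees $2d_j$ of the
diagonal entries have the least sum, and call it $P_0$ again. By nonnegativity
its $(j,l)$ entry has degree at most $d_j+d_l$. With $T=\diag(s^{-d_j})$, the
matrix $T^\sim P_0T$ therefore has a limit $P_\infty$ as $s\to\infty$. Suppose
that $P_\infty c=0$ with $c\ne0$. Choose $l$ with $c_l\ne0$ and $d_l$ maximal.
Replacing the basis vector $e_l$ by $\sum_jc_js^{d_l-d_j}e_j$ lowers $d_l$,
which is impossible. Hence $2\sum d_j=\deg\Delta=0$. So $P_0$ is constant in $s$
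and can be diagonalized over $k_\K$.

Now let $\psi$ be an irreducible factor of $f$ and put $\F=\Lambda/(\psi)$. We
claim that there is a $v\in\Lambda^q$ with
\begin{equation}\label{eq:iso}
 v\not\equiv0\pmod\psi,\qquad P_0v\equiv0\pmod\psi,\qquad
 v^\sim P_0v\equiv0\pmod{\psi^\sim\psi}.
\end{equation}
These conditions depend only on the line spanned by $v$ in $\F^q$. So we may
assume that one entry of $v$ is $1$, and then $v$ is the first column of a
unimodular matrix $U_1$. Given \eqref{eq:iso}, we get
\[
 U_1^\sim P_0U_1=\diag(\psi^\sim,I)\,P_1\diag(\psi,I)
\]
with a nonnegative polynomial matrix $P_1$. The induction hypothesis applies to
$P_1$ and $f/\psi$.

To prove the claim, let $\mathcal N\ne0$ be the kernel of $P_0$ over $\F$. If
$\psi$ is not self-conjugate, then any nonzero vector of $\mathcal N$ will do,
since $v^\sim P_0v$ is divisible by $\psi$ and hence by $\psi^\sim$. So let
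$\psi$ be self-conjugate. Then $\psi^2$ divides $\Delta$. If
$\dim\mathcal N=1$, let $v$ span $\mathcal N$. The trailing principal block
$P_{22}$ of $U_1^\sim P_0U_1$ is invertible modulo $\psi$, and
$\det(U_1^\sim P_0U_1)\equiv(v^\sim P_0v)\det P_{22}$ modulo $\psi^2$. This
gives \eqref{eq:iso}.

Finally let $\dim\mathcal N\ge2$ and suppose that the claim fails. For a nonzero
vector $v$ of $\mathcal N$, the nonnegative polynomial $v^\sim P_0v$ then
contains $\psi$ exactly once. By \eqref{eq:crit}, $\psi$ is not critical, and in
particular $\psi\not\doteq s$. If $\psi$ is monic, then $\psi^\sim=\pm\psi$. The
minus sign is impossible for $\K=\R$ and can be removed by a factor $\ii$ for
$\K=\C$. So we may assume $\psi^\sim=\psi$.

Let $\F_0$ be the fixed field of the induced involution of $\F$. Then
$\F=\F_0(s)$ and $b:=s^2\in\F_0$. If $b$ were negative in some ordering of
$\F_0$, then one of the square roots $\omega$ of $-b$ in the real closure would
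satisfy $\psi(\ii\omega)=0$, and $\psi$ would be critical. Thus $b$ is a sum of
squares, by the Artin--Schreier theorem. By Lemma~\ref{lem:field}(b), every
nonzero element of $\F_0$ is a norm $y^\sim y$ with $y\in\F$. The formula
$(v,w)\mapsto v^\sim P_0w/\psi \bmod\psi$ defines a Hermitian form on
$\mathcal N$. It is anisotropic because the claim fails. Take two orthogonal
vectors with values $c_1,c_2\in\F_0\setminus\{0\}$. Solving
$y^\sim y=-c_1/c_2$ produces an isotropic vector, a contradiction.

By Lemma~\ref{lem:field}, the entries of $D$ are sums of two squares in $k$, so
they are norms from $k_\C$. In (P1) they are squares, since their zeros and
poles on $J$ have even order. In both cases $D$ can be absorbed into $W_0$.

(b) Apply (a) to $\diag(P_0,\Delta)$ with $f=\Delta$. If $\K=\R$, comparing
determinants shows that $\det D$ is a square. By Lemma~\ref{lem:field}(b), a
nonsingular nonnegative form $\diag(b,c)$ over $k$ represents $1$, so it is
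congruent to $\diag(1,bc)$. By repetition, $D$ is congruent to $I_{q+1}$. For
either field we obtain $\diag(P_0,\Delta)=W_1^\sim W_1$ with $W_1$ square. The
first $q$ columns of $W_1$ factorize $P_0$, and \eqref{eq:P0} gives $W$.

(c) Let $\psi$ be self-conjugate, with $\F$ and $\F_0$ as above. The elements
$\pm\ii$ are not fixed by the involution, so $-1$ is not a square in $\F_0$. The
field $k$ of convergent Laurent series is henselian, and so is $\F_0$. By
Hensel's lemma the residue field of $\F_0$ is not $\C$. So it is $\R$, and
$\F_0$ can be ordered. The element $\omega=-\ii s$ lies in $\F_0$ and satisfies
$\psi(\ii\omega)=0$. Thus $\psi$ is critical, and \eqref{eq:crit} applies to
$\Delta$.
\end{proof}

\section{Lur'e Equations}\label{sec:lure}

\subsection{Local Solutions}

Proposition~\ref{prop:fact} gives factors that are meromorphic in $t$. If
controllability is lost at $t_0$, some of them lead to solutions with a pole. We
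avoid this by a suitable choice of $f$.

\begin{theorem}[Rellich theorem for Lur'e equations]\label{thm:local}
Let $\K=\C$ and $J=\{t_0\}$, and assume {\rm(A)}. Let $\Phi_t\succeq0$ for $t$
near $t_0$, and let the system be sign-controllable at $t_0$. Suppose that at
least one of the following conditions holds.
\begin{enumerate}[label=(\alph*)]
\item The system is R-controllable at $t_0$.
\item $\det\Phi_{t_0}\not\equiv0$.
\item The inequality \eqref{eq:kyp} has a bounded solution $X(t)$ near $t_0$.
\end{enumerate}
Then \eqref{eq:lure} with $q$ rows has a solution $(X,K,L)$ that is analytic
near $t_0$. In case {\rm(b)} with $E=I_n$, it can be chosen with $L(t_0)$
invertible.
\end{theorem}

Condition (c) is clearly also necessary.

\begin{proof}
By Lemma~\ref{lem:red} we may assume $E=I_n$. Condition (a) implies (c), by the
KYP lemma \cite{Rantzer,BV} and Lemma~\ref{lem:bound}. After a constant
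feedback, the set $\sigma$ consisting of $0$ and the eigenvalues of $A(t_0)$
satisfies $\sigma\cap\sigma^\sharp=\emptyset$. Let $\Omega$ be a union of small
disjoint closed discs centered at the points of $\sigma$, with
$\Omega\cap\Omega^\sharp=\emptyset$. Let $\gamma$ be the union of the concentric
circles of half the radii. For $t$ near $t_0$ the eigenvalues of $A(t)$ lie
inside $\gamma$. Put
\[
 N(z)=\mat{(zI-A)^{-1}B\\I},\qquad \Gamma(z)=N^\sim(z)\,\Pi\mat{I\\0}.
\]
The functions $N^\sim$ and $\Gamma$ are holomorphic on $\Omega$.

\emph{Step 1: a spectral factor without zeros in $\Omega^\sharp$.}
The polynomial $\varphi(s)=\det((1+s)I-(1-s)A)$ has degree $n$, and
$P=\varphi^\sim\varphi\,\Phi$ is a nonnegative matrix polynomial of degree at
most $2n$. By Proposition~\ref{prop:fact}(c) we have $\Delta\doteq f^\sim f$.

The roots of an irreducible factor of $\Delta$ are the branches of one Puiseux
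series. So they have a common limit as $t\to t_0$, which we regard as a point of
the $z$-sphere. For a self-conjugate factor this limit lies on the unit circle.
For any other factor $\psi$, the limits belonging to $\psi$ and $\psi^\sim$ are
mirror images, so at most one of them lies in $\Omega^\sharp$. We can therefore
choose $f$ such that none of its roots has a limit in $\Omega^\sharp$. Scale $f$
such that its coefficients are analytic and do not all vanish at $t_0$. Then
$f(t_0,\cdot)$ has no zero in $\Omega^\sharp$.

With $P_0=W_0^\sim W_0$ and $\det W_0\doteq f$, put
\[
 W=\varphi^{-1}\mat{W_0&0}U^{-1},\qquad W^-=\varphi\, U\mat{W_0^{-1}\\0},
 \qquad W^{-\sim}=(W^-)^\sim .
\]
Then $W^\sim W=\Phi$ and $W^{-\sim}W^\sim=I_q$. The polynomial $\varphi W$ has
degree at most $n$. So, as a function on the $z$-sphere, $W$ has poles only at
eigenvalues of $A$. Moreover, $(t-t_0)^lW^{-\sim}$ is holomorphic in $(t,z)$
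near $\{t_0\}\times\Omega$ for some $l\ge0$.

\emph{Step 2: the matrix $K$.}
Fix a real $t\ne t_0$ near $t_0$. For matrix functions with $n$ columns that are
holomorphic on $\Omega$, write $Y_1\equiv Y_2$ if $(Y_1-Y_2)(zI-A)^{-1}$ is
holomorphic on $\Omega$. This relation is preserved by holomorphic left factors.
By the remainder theorem, each $Y$ is congruent to exactly one constant matrix,
namely
\[
 \ev(Y)=\frac1{2\pi\ii}\oint_\gamma Y(z)(zI-A)^{-1}\,\mathrm dz .
\]
For every $X$, a direct computation gives
\begin{equation}\label{eq:cong}
 N^\sim\cM_t(X)\mat{I\\0}=\Gamma-B^*(I-zA^*)^{-1}X(zI-A)\equiv\Gamma .
\end{equation}
Define $K=\ev(W^{-\sim}\Gamma)$. By Step~1, $K$ is meromorphic in $t$. We claim
that $K$ is bounded, hence analytic, and that
\begin{equation}\label{eq:WK}
 W^\sim K\equiv\Gamma .
\end{equation}

In case (b) we have $q=m$. Then $W^{-\sim}$ is the inverse of $W^\sim$, and
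\eqref{eq:WK} is clear. The coefficients of $\varphi W$ are bounded because
those of $P$ are, so they are analytic. Hence $\det(\varphi W)=c(t)f$ with an
analytic function $c$, and $c(t_0)\ne0$ by (b). So we can take $l=0$. Thus $K$
is analytic. Since $\infty\in\Omega^\sharp$, the matrix $W(\infty)$ is also
invertible at $t_0$.

In case (c) let $X_1$ be a bounded solution. Write
$\cM_t(X_1)=\mat{K_1&L_1}^*\mat{K_1&L_1}$ with $n+m$ rows, and put
$W_1=\mat{K_1&L_1}N$. Then $W_1^\sim W_1=\Phi=W^\sim W$. It follows that
$W_1=\Theta W$, where $\Theta=W_1W^-$ is isometric on the unit circle. The
function $\Theta^\sim=W^{-\sim}W_1^\sim$ is holomorphic on $\Omega$, and
\eqref{eq:cong} gives $\Gamma\equiv W_1^\sim K_1=W^\sim\Theta^\sim K_1$. This
shows that $K=\ev(\Theta^\sim K_1)$ and proves \eqref{eq:WK}.

Each entry $\theta$ of $\Theta^\sim$ is rational of degree at most some $d$
independent of $t$. It has no pole in $\Omega$, and $|\theta|\le1$ on the unit
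circle. Multiply $\theta$ by the Blaschke product of its poles in the unit disc
and apply the maximum principle. On the part of $\gamma$ inside the disc this
gives $|\theta|\le(2/\varepsilon)^d$, where $\varepsilon$ is the distance from
$\gamma$ to $\partial\Omega$. The part outside the disc is treated in the same
way with the variable $1/z$. Since $K_1$ is bounded, so is $K$.

\emph{Step 3: the matrices $L$ and $X$.}
The function $\Phi-\Gamma(zI-A)^{-1}B$ is holomorphic on $\Omega$. By
\eqref{eq:WK}, so is $W^\sim\bigl(W-K(zI-A)^{-1}B\bigr)$. Multiplying by
$W^{-\sim}$ shows that $L:=W-K(zI-A)^{-1}B$ has no pole in $\Omega$. It has no
other poles on the sphere, so it is constant in $z$. Evaluation at $z=1$, where
$W^*W=\Phi$ is bounded, shows that $L$ is meromorphic and bounded in $t$, hence
analytic.

Since $\sigma\cap\sigma^\sharp=\emptyset$, the Stein equation $A^*XA-X+Q=K^*K$
has a unique solution. It is Hermitian and analytic in $t$. Then
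\[
 \cM_t(X)-\mat{K&L}^*\mat{K&L}=\mat{0&S_1\\S_1^*&R_1}
\]
for some $S_1$ and $R_1$. Multiply by $N^\sim$ from the left and take the first
block column. By \eqref{eq:cong} and \eqref{eq:WK} we get
$S_1^*\equiv\Gamma-W^\sim K\equiv0$, so $S_1=0$. Multiplying by $N^\sim$ and $N$
now gives $R_1=\Phi-W^\sim W=0$. By continuity \eqref{eq:lure} also holds at
$t_0$. The last assertion follows from $L=W(\infty)$, since feedback does not
change $L$.
\end{proof}

\subsection{Global Solutions}

Local solutions need not continue along $J$. The obstruction can be read off the
palindromic pencil. Let $\chi\in k_\K[z]$ be the product of the nonzero
invariant polynomials of \eqref{eq:pal} over $k_\K[z]$. A polynomial
$\psi\in k_\K[z]$ is \emph{self-reciprocal} if
$z^{\deg\psi}\psi^\sim\doteq\psi$.

\begin{theorem}\label{thm:global}
Assume {\rm(A)} in one of the cases {\rm(P1)--(P3)}. For all $t$, let the system
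be R-controllable and let $\Phi_t\succeq0$. Then \eqref{eq:lure} with $q+1$ rows
has a pole-free solution over $k_\K$. Moreover, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The inequality \eqref{eq:kyp} has a pole-free solution over $k_\K$ such
that the form $\cM_t(X)$ has rank at most $q$ on $\cV_t$ for all $t$.
\item Every self-reciprocal irreducible factor of $\chi$ other than $z\pm1$ has
even multiplicity.
\end{enumerate}
If $\K=\C$, or in case {\rm(P1)}, they are also equivalent to:
\begin{enumerate}[label=(\alph*),start=3]
\item The equation \eqref{eq:lure} with $q$ rows has a pole-free solution over
$k_\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction over $k_\K$.}
The space $\cV_t$ is the limit of the sequence $\cV^0=\K^{n+m}$,
$\cV^{l+1}=\mat{A&B}^{-1}\bigl(\mat{E&0}\cV^l\bigr)$, which is stationary after
$n+m$ steps. Carrying out these steps over $k_\K$, we obtain matrices $V,Z,F,G$
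over $k_\K$ with
\[
 \mat{E&0}V=ZF,\qquad\mat{A&B}V=ZG,
\]
such that $V$ and $Z$ are basis matrices of $\cV_t$ and $\cZ_t$ for almost all
$t$. Put $\hat F=(G+F)/\sqrt2$ and $\hat G=(G-F)/\sqrt2$. Then
\begin{equation}\label{eq:cayley}
 G^*XG-F^*XF=\hat F^*X\hat G+\hat G^*X\hat F,\qquad
 (1-s)(zF-G)=\sqrt2\,(s\hat F-\hat G).
\end{equation}
By Lemma~\ref{lem:red}, for almost all $t$ this pencil has full row rank at
every point, including infinity. So its Kronecker form over $k_\K$ consists of
$m$ blocks of sizes $\nu_j\times(\nu_j+1)$. Choosing $V$ and $Z$ accordingly, we
have coordinates $w=(w_{j,l})_{0\le l\le\nu_j}$ with
$\hat Fw=(w_{j,l})_{l<\nu_j}$ and $\hat Gw=(w_{j,l+1})_{l<\nu_j}$. Let $N(s)$ be
block diagonal with the blocks $(1,s,\dots,s^{\nu_j})^T$. The matrix
\[
 P=N^\sim V^*\Pi VN\in\Lambda^{m\times m}
\]
is nonnegative of rank $q$, since $VN$ spans the rational kernel of
$\mat{zE-A&-B}$.

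\emph{Step 2: from factorizations to solutions.}
Let $P=W^\sim DW$, where $W$ is polynomial and $D$ is a nonsingular, nonnegative
diagonal matrix over $k$. Since $\deg P_{jj}\le2\nu_j$, the $j$th column of $W$
has degree at most $\nu_j$. So $W=CN$ for a matrix $C$ over $k_\K$.

We now use the two-variable calculus of \cite{WT}. The polynomial
$N(\zeta)^T(C^*DC-V^*\Pi V)N(\eta)$ vanishes for $\zeta=-\eta$. Dividing by
$\zeta+\eta$ and comparing degrees, we can write it uniquely as
\[
 (\zeta+\eta)\bigl(\hat FN(\zeta)\bigr)^TX_s\bigl(\hat FN(\eta)\bigr).
\]
By uniqueness $X_s$ is Hermitian. Since $\hat GN(s)=s\hat FN(s)$, equation
\eqref{eq:cayley} gives $G^*X_sG-F^*X_sF+V^*\Pi V=C^*DC$.

Put $X=(Z^+)^*X_sZ^+$. For almost all $t$ it solves \eqref{eq:kyp} and vanishes
on $\cZ_t^\perp$. By Lemma~\ref{lem:bound} it is locally bounded, hence
pole-free. If $D=I$, then $\mat{K&L}=CV^+$ satisfies \eqref{eq:lure} and
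vanishes on $\cV_t^\perp$, so it is pole-free as well. All relations extend to
all $t$, since $\cV_t$ is continuous by Lemma~\ref{lem:red}.

Proposition~\ref{prop:fact}(b) now gives the solution with $q+1$ rows. If
$\Delta\doteq f^\sim f$, then Proposition~\ref{prop:fact}(a) gives (a), and also
(c) in the stated cases. Clearly (c) implies (a). Conversely, assume (a). Then
$V^*\cM(X)V=C^*DC$ with $D$ of order $q$, so $P=(CN)^\sim D(CN)$. Let $W_0$
consist of the first $q$ columns of $CNU$. Then $P_0=W_0^\sim DW_0$, and
$\Delta\doteq f^\sim f$ with $f=\det W_0$.

\emph{Step 3: comparison of $\Delta$ and $\chi$.}
We work over the ring
\[
 \Lambda'=k_\K\bigl[s,(s^3-s)^{-1}\bigr]=k_\K\bigl[z,(z^3-z)^{-1}\bigr].
\]
By R-controllability, $\mathcal R=\mat{zE-A&-B}$ has a right inverse
$\mathcal R^-$ over $\Lambda'$. The left invertible matrix $VN$ is a basis
matrix of its kernel, so $T=\mat{\mathcal R^-&VN}$ is invertible. We have
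\[
 z\cA^*-\cA=\mat{0&\mathcal R\\-z\mathcal R^\sim&(z-1)\Pi},\qquad
 \mat{I&0\\0&T^\sim}(z\cA^*-\cA)\mat{I&0\\0&T}
 =\mat{0&I&0\\-zI&*&*\\0&*&(z-1)P}.
\]
The last matrix is equivalent to $\diag(I_{2n},P)$ over $\Lambda'$. So $\chi$
and $\Delta$ agree up to a unit of $\Lambda'$. Of the three primes of $\Lambda$
that were inverted, $s\pm1$ are not self-conjugate, and $s$ has even
multiplicity in $\Delta$ by \eqref{eq:crit}. Thus (b) holds if and only if
$\Delta\doteq f^\sim f$ for some $f$.
\end{proof}

\begin{example}[Example~\ref{ex:run} revisited]
Here $q=1$. For $c=0$, the choice $\alpha=0$, $\beta=\ii t$ is an analytic
solution of \eqref{eq:run}. A real analytic solution near $t=0$ would have
$\beta=\pm t$ and $\alpha^2=\pm2t$, which is impossible. So
Theorem~\ref{thm:local} needs $\K=\C$.

Now let $c=2$ and $J=[-1,1]$. An analytic solution has $\alpha\equiv0$ or
$\Imag\beta\equiv0$. The first case contradicts \eqref{eq:run} at $t=0$. In the
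second case $\beta=\pm t$ and $\alpha^2=2\pm2t$, so $\alpha$ is not analytic at
one end of $J$. Hence the additional row in Theorem~\ref{thm:global} is needed
even over $\C$. The two rows $w_2+\sqrt c\,w_1$ and $tw_0$ give a real
polynomial solution for both values of $c$.
\end{example}

\section{Kalman--Yakubovich--Popov Lemma}\label{sec:kyp}

In this section the parameter ranges over a compact interval, normalized to
$[-1,1]$. The data are analytic near this interval, but all other hypotheses,
including the second sentence of (A), are imposed only on the interval itself.

\subsection{Analytic and Rational Solutions}

\begin{corollary}\label{cor:kyp}
Let {\rm(A)} hold and let the system be R-controllable on $[-1,1]$. Then
$\Phi_t\succeq0$ for all $t\in[-1,1]$ if and only if \eqref{eq:kyp} has an
analytic solution on $[-1,1]$. For rational data the solution can be chosen
rational.
\end{corollary}

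\begin{proof}
Solvability implies $\Phi_t\succeq0$ \cite{BV}. For the converse, substitute
$t=\cos\tau$, or $t=(1-\tau^2)/(1+\tau^2)$ for rational data, and apply
Theorem~\ref{thm:global} in case (P2) or (P3). In the rational case the solution
constructed there is bounded at $\tau=\infty$, by Lemma~\ref{lem:bound} in the
variable $1/\tau$. By convexity $(X(\tau)+X(-\tau))/2$ is a solution. It is an
analytic, respectively rational, function of $t$ on $[-1,1]$.
\end{proof}

\subsection{A Degree Bound}

The induction in Proposition~\ref{prop:fact} gives no useful control of the
degree in $t$. We therefore use a second construction. It needs only a scalar
certificate for a characteristic polynomial, which the Cayley--Hamilton theorem
turns into an invariant subspace for two copies of the system. The certificate
is a quantitative form of the four-square theorem of Hilbert and Landau
\cite{Hilbert,Landau}. A bar denotes conjugation of coefficients.

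\begin{lemma}\label{lem:scalar}
Let $p\in\R[\tau,y]$ be nonnegative on $\R^2$, with $\deg_\tau p\le2a$ and
$\deg_yp\le2n$, where $a,n\ge1$. Then there are $d_0\in\R[\tau]\setminus\{0\}$
and $\alpha,\beta\in\C[\tau,y]$, of degree at most $an$ in $\tau$ and at most
$n$ in $y$, such that $d_0\,p=\alpha\bar\alpha+\beta\bar\beta$.
\end{lemma}

\begin{proof}
Here $\deg d_0\le2an$. The assertion passes to limits of $p$, as one sees by
normalizing $d_0$. By Bertini's theorem we may therefore assume that $p$ is
strictly positive as a form of bidegree $(2a,2n)$, and that its zero set
$\Sigma\subset\mathbb P^1(\C)\times\mathbb P^1(\C)$ is smooth. Then $\Sigma$ is
an irreducible curve of genus $g=(2a-1)(2n-1)$ without real points. By Witt's
theorem \cite{Witt}, $-1$ is a sum of two squares in the real function field of
such a curve. So there is a rational function $f$ on $\Sigma$ with
$f\bar f=-1$.

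If $D$ is the divisor of poles of $f$, then $\operatorname{div}f=\bar D-D$. We
can add or subtract pairs of conjugate points without changing $\bar D-D$, and
so achieve $\deg D\in\{g,g+1\}$. By the Riemann--Roch theorem there is a
function $h$ with $D'=D+\operatorname{div}h\ge0$. We replace $f$ by $f\bar h/h$.
Then still $f\bar f=-1$, and the poles of $f$ are bounded by $D'$.

Put $e=an$. The pairs $(\alpha,\beta)$ of bidegree at most $(e,n)$ form a space
of dimension $2(n+1)(e+1)$. The restrictions of $\alpha-f\beta$ to $\Sigma$ are
sections of a line bundle of degree $2ne+2an+\deg D'>2g-2$. By Riemann--Roch,
its space of sections has dimension at most $2ne+2an+2=2(n+1)e+2$. So there is a
pair $(\alpha,\beta)\ne0$ with $\alpha=f\beta$ on $\Sigma$. The nonzero real
polynomial $\alpha\bar\alpha+\beta\bar\beta$ vanishes on $\Sigma$ and is thus a
multiple of $p$. Its degree in $y$ is at most $2n$, so the cofactor depends only
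on $\tau$.
\end{proof}

\begin{theorem}[KYP lemma with a degree bound]\label{thm:degree}
Let $E=I_n$, and let $A,B,\Pi$ be polynomials over $\K$ of degree at most
$\delta\ge1$. Let $(A(t),B(t))$ be controllable for at least one $t$. Put
$F=\mat{I_n&0}$, $G=\mat{A&B}$ and
\[
 \varrho=4n^2(n+1)(2n+m+1)\,\delta .
\]
Then the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Phi_t\succeq0$ for all $t\in[-1,1]$.
\item There are $d\in\R[t]\setminus\{0\}$ and $Y=Y^*\in\K[t]^{n\times n}$, both
of degree at most $\varrho$, such that
\begin{equation}\label{eq:lmi}
 d\ge0,\qquad G^*YG-F^*YF+d\,\Pi\succeq0\qquad\text{on }[-1,1].
\end{equation}
\end{enumerate}
At every $t\in[-1,1]$ at which the system is controllable, $X=Y/d$ has no pole
and solves \eqref{eq:kyp}.
\end{theorem}

\begin{proof}
If (b) holds, then $Y/d$ solves \eqref{eq:kyp} wherever $d\ne0$. Statement (a)
follows by continuity, and the last assertion follows from
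Lemma~\ref{lem:bound}. Now assume (a). We may work over $\C$ and take real parts
at the end. Call $t\in[-1,1]$ \emph{good} if the system is controllable at $t$.
All but finitely many $t$ are good.

\emph{Step 1: a Hamiltonian matrix.}
Replace $\Pi$ by $\Pi+\Pi'$ with a small constant matrix $\Pi'\succ0$. For good
$t$, the new weight is positive definite on $\ker(zF-G)$ for all $|z|=1$. With
$\hat F$ and $\hat G$ as in \eqref{eq:cayley}, the matrix
\[
 \mathcal K=\mat{0&\hat F\\\hat F^*&\Pi}
\]
is then invertible. We define
\[
 H=\mat{I&0\\0&\hat G}\mathcal K^{-1}\mat{0&I\\-\hat G^*&0},\qquad
 \cJ=\mat{0&-I\\I&0}.
\]
The matrix $(\det\mathcal K)H$ is a polynomial in $t$ of degree at most
$h:=(2n+m+1)\delta$, and $\det\mathcal K$ is real.

For a fixed good $t$, choose coordinates in $\C^{n+m}$ with $\hat F=\mat{I&0}$.
Write $\hat G=\mat{\hat A&\hat B}$, and let $\hat Q,\hat S,\hat R$ be the blocks
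of $\Pi$. Then $(\hat A,\hat B)$ is controllable and $\hat R\succ0$. The matrix
$H$, acting on pairs $(\mu,x)$, is the Hamiltonian matrix of the Riccati
equation
\begin{equation}\label{eq:care}
 \hat A^*X+X\hat A+\hat Q-(X\hat B+\hat S)\hat R^{-1}(X\hat B+\hat S)^*=0 .
\end{equation}
In particular $H^*\cJ+\cJ H=0$. By controllability and the strict frequency
condition, $H$ has no imaginary eigenvalue. By \eqref{eq:cayley}, Hermitian
solutions of \eqref{eq:care} solve \eqref{eq:kyp}. We will use the following
classical fact \cite[Chapter~7]{LR}: for a controllable pair and
$\hat R\succ0$, every $\cJ$-neutral $H$-invariant subspace of half the dimension
has the form $\{(Xx,x)\}$, where $X$ is a Hermitian solution of \eqref{eq:care}.

We can choose $\Pi'$ arbitrarily small and such that $H$ has simple eigenvalues
for almost all $t$. Indeed, at a fixed good $t$ the discriminant of
$(\det\mathcal K)H$ is a polynomial in the weight. It does not vanish for the
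weight $|u-F_1x|^2$ if $\hat A+\hat BF_1$ has distinct negative eigenvalues.

\emph{Step 2: the scalar certificate.}
Substitute $t=(1-\tau^2)/(1+\tau^2)$ and put
\[
 \cH(\tau)=\ii\,(1+\tau^2)^h(\det\mathcal K)H,\qquad
 p(\tau,y)=\det(yI-\cH(\tau)).
\]
Then $\cH$ is a polynomial of degree at most $2h$, and $\cH^*\cJ=\cJ\cH$. So $p$
is real. For almost all $\tau$ it has no real root, and it is monic in $y$.
Hence $p\ge0$ on $\R^2$. Lemma~\ref{lem:scalar} with $a=2nh$ gives
$d_0p=\alpha\bar\alpha+\beta\bar\beta$.

Fix a real $\tau_1$ that corresponds to a good $t$, such that $d_0(\tau_1)\ne0$
and $p(\tau_1,\cdot)$ has simple roots. The matrix
$\left[\begin{smallmatrix}\alpha&-\bar\beta\\\beta&\bar\alpha
\end{smallmatrix}\right]$ has determinant $d_0p$, so it is nonzero at each of
these roots. For all but finitely many real $c$, the polynomials
$\alpha-c\bar\beta$ and $\beta+c\bar\alpha$ therefore do not vanish together at
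any of these roots. We replace $(\alpha,\beta)$ by this pair, which multiplies
$d_0$ by $1+c^2$.

\emph{Step 3: two copies of the system.}
Consider the $4n\times2n$ polynomial matrix
\[
 \Xi(\tau)=\mat{\alpha(\tau,\cH(\tau))\\\beta(\tau,\cH(\tau))},\qquad
 \deg\Xi\le2n^2h+2nh .
\]
Its image is invariant under $\diag(H,H)$. The image is also neutral, since the
Cayley--Hamilton theorem gives
\[
 \Xi^*\diag(\cJ,\cJ)\,\Xi=\cJ\,(\bar\alpha\alpha+\bar\beta\beta)(\tau,\cH)
 =d_0\,\cJ\,p(\tau,\cH)=0 .
\]
At $\tau_1$ the kernel of $\Xi$ is $\cH$-invariant and contains no eigenvector,
so it is zero. Thus $\Xi$ has rank $2n$ for almost all $\tau$.

Up to a permutation, $\diag(H,H)$ is the Hamiltonian matrix of the direct sum of
two copies of the problem. This sum is again controllable. Let $\Xi_\mu$ and
$\Xi_x$ consist of the $\mu$-rows and the $x$-rows of $\Xi$. By the fact quoted
in Step~1, for almost all $\tau$ the matrix $\Xi_x$ is invertible and
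$\Xi_\mu\Xi_x^{-1}$ solves the KYP inequality of the sum. Restricting that
inequality to the first copy shows that the leading $n\times n$ block $X$ of
$\Xi_\mu\Xi_x^{-1}$ solves \eqref{eq:kyp}.

\emph{Step 4: degrees and passage to the limit.}
Both $\det\Xi_x$ and $(\det\Xi_x)X$ are polynomials of degree at most
$2n(2n^2h+2nh)=\varrho$. So $d=|\det\Xi_x|^2$ and $Y=dX$ have degree at most
$2\varrho$, and they satisfy the inequalities in \eqref{eq:lmi} for all real
$\tau$. Take their even parts and divide by $(1+\tau^2)^\varrho$. This gives
polynomials in $t$ of degree at most $\varrho$ that satisfy \eqref{eq:lmi}, with
$d\ne0$.

Finally, normalize $\int_{-1}^1d=1$ and let $\Pi'\to0$. The polynomials $d$ stay
bounded. By Lemma~\ref{lem:bound} we have $\|Y\|\le Cd$ on a fixed subinterval,
with $C$ independent of $\Pi'$. So the polynomials $Y$ stay bounded too. Any
limit point satisfies (b).
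\end{proof}

\begin{remark}\label{rem:sdp}
\begin{enumerate}[label=(\alph*)]
\item The conditions \eqref{eq:lmi} and $\int_{-1}^1d=1$ are convex in $(d,Y)$.
Substitute $t=\cos\theta$ and apply the matrix Fej\'er--Riesz theorem. They
become one semidefinite feasibility problem with blocks of orders $\varrho+1$
and $(n+m)(\varrho+2\delta+1)$.
\item For strict inequalities no controllability is needed. Suppose that $\Pi$
is positive definite on $\ker(zF-G)$ for all $|z|=1$ and $t\in[-1,1]$. Apply the
theorem to $x_{j+1}=Ax_j+Bu_j+v_j$ with the weight
$\diag(\Pi-\varepsilon I,rI)$. By compactness, its Popov function is nonnegative
for small $\varepsilon>0$ and large $r$. Setting $v=0$ gives a strict rational
solution of \eqref{eq:kyp} without poles on $[-1,1]$. Its degree is at most
$4n^2(n+1)(3n+m+1)\delta$, however small the margin is.
\end{enumerate}
\end{remark}

\subsection{Polynomial Solutions}

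We call $t$ \emph{strict} if $\Pi(t)$ is positive definite on the complex kernel
of $\mat{zE-A&-B}$ for every $|z|=1$. Denominators can be avoided if strictness
fails only at isolated points.

\begin{theorem}\label{thm:poly}
Let {\rm(A)} hold and let the system be sign-controllable on $[-1,1]$. Suppose
that all $t\in[-1,1]$ except $t_1,\dots,t_r$ are strict. At each $t_i$, let the
system be R-controllable or let $\det\Phi_{t_i}\not\equiv0$. Then \eqref{eq:kyp}
has a solution $X\in\K[t]^{n\times n}$ on $[-1,1]$.
\end{theorem}

\begin{proof}
Put $g(t)=\prod_i(t-t_i)^2$. Near $t_i$ use the parameter $\tau=t-t_i$, or
$t=t_i\pm\tau^2$ if $t_i$ is an endpoint. Pass to the explicit part, and remove
the eigenvalues of $A_s$ from the unit circle by a constant feedback. The Popov
function is then analytic in $\tau$ and in the point of the circle, and it is
positive definite for $\tau\ne0$. By the {\L}ojasiewicz inequality \cite{BM} for
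its determinant, its least eigenvalue is bounded below by a power of $|\tau|$.

For a sufficiently large $l\ge1$, the Popov function of the weight $\Pi-g^lI$ is
therefore nonnegative near $\tau=0$. This change does not affect the data at
$t_i$, so Theorem~\ref{thm:local} applies. Take the real part of $X$ if $\K=\R$,
and its even part in $\tau$ at an endpoint. We obtain an analytic $X$ near $t_i$
with $\cM_t(X)\succeq_{\cV_t}g^lI$. Near a strict point, the same argument with
the weight $\Pi-\varepsilon I$ gives $\cM_t(X)\succeq_{\cV_t}\varepsilon I$.

A partition of unity now yields a continuous $X_0$ on $[-1,1]$ that is analytic
near each $t_i$ and satisfies $\cM_t(X_0)\succeq_{\cV_t}cg^lI$ for some $c>0$.
By Hermite interpolation there is a Hermitian polynomial $X_1$ such that
$(X_0-X_1)/g^l$ is continuous. Approximate this function uniformly within $\eta$
by a Hermitian polynomial $X_2$. Then $X=X_1+g^lX_2$ satisfies
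$\|X-X_0\|\le\eta g^l$, so it solves \eqref{eq:kyp} if $\eta$ is small.
\end{proof}

\subsection{Necessity of the Assumptions}

\begin{example}\label{ex:sharp}
Consider the controllable system $E=1$, $A=0$, $B=\mat{1&0}$. For $a,b\ge0$,
choose the weight such that
\[
 \cM(X)=\mat{1-X&0&a\\0&X&b\\a&b&(a+b)^2}.
\]
If $a=b=0$, then every $X\in[0,1]$ is a solution. Let $a+b>0$. The form vanishes
at the vector $(a+b,a+b,-1)$, so this vector must lie in the kernel. This forces
$X=b/(a+b)$. For that value the form equals
$(1-X)|x+(a+b)u_2|^2+X|u_1+(a+b)u_2|^2$, where $u_1,u_2$ are the components of
the input. So it is the unique solution of \eqref{eq:kyp}.
\begin{enumerate}[label=(\alph*)]
\item For $a=t_1^2$ and $b=t_2^2$ there is no continuous solution near the
origin. Our results thus fail for polynomial data in two parameters.
\item Let $a$ and $b$ be $C^\infty$ functions that are positive exactly for
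$t<0$ and for $t>0$, respectively. Again no solution is continuous. So
analyticity cannot be replaced by smoothness.
\item For $a=1$ and $b=t^2$ the only solution is $t^2/(1+t^2)$. So
Corollary~\ref{cor:kyp} and Theorem~\ref{thm:degree} need denominators, and the
strictness assumption in Theorem~\ref{thm:poly} cannot be omitted. If
$\varepsilon I$ is added to the weight, then polynomial solutions exist. By
Lemma~\ref{lem:bound} and compactness, their least degree tends to infinity as
$\varepsilon\to0$. Hence Remark~\ref{rem:sdp}(b) has no analogue for polynomial
solutions.
\item For $a=b=t^2$ we have $q=2$, and the only continuous solution is $X=1/2$.
At $t=0$ the matrix $\cM(X)$ has rank two, whereas $\Phi_0$ has rank one. So the
generic rank $q$ cannot be replaced by the pointwise rank.
\end{enumerate}
\end{example}

\begin{example}
In each of the following families \eqref{eq:kyp} is solvable for all $t$, but
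the conclusion of Theorem~\ref{thm:local} fails at $t_0=0$.
\begin{enumerate}[label=(\alph*)]
\item Let $E=A=1$, $B=t$ and $\Pi=I_2$. Conditions (b) and (c) of the theorem
hold, but sign-controllability fails at $t=0$. The Lur'e equation with one row
requires $t^2X^2=1+t^2X$, which is impossible at $t=0$.
\item Let $E=1$, $A=0$ and $B=\mat{t&0}$, with stage cost
$|u_1|^2+2t\Real(\bar xu_2)+t^4|u_2|^2$. The system is stable, but none of the
conditions (a)--(c) of the theorem holds. For $t\ne0$ the only solution is
$X=-t^{-2}$.
\item Let $E=t^2$ and $A=B=1$, with stage cost
$2t^2|x|^2+2\Real(\bar x(x+u))$. The system is R-controllable, but $\dim\cV_t$
drops at $t=0$. For $t\ne0$ the only solution is $X=t^{-2}$.
\end{enumerate}
\end{example}

\section{Application to Optimal and Robust Control}\label{sec:appl}

\subsection{Optimal Control and Riccati Equations}

If $(X,K,L)$ solves \eqref{eq:lure}, then the cost \eqref{eq:cost} of a
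trajectory with $Ex_j\to0$ equals
\[
 x_0^*E^*XEx_0+\sum_{j=0}^\infty\|Kx_j+Lu_j\|^2 .
\]
Under its hypotheses, Theorem~\ref{thm:global} therefore turns an analytic
family of indefinite problems into an analytic family of least squares problems
with $q+1$ outputs. The optimal values themselves need not be differentiable, as
Example~\ref{ex:run} shows. In case (P2), $t$ can be the spatial frequency of a
system on the lattice $\mathbb Z$. Then $X$, $K$ and $L$ are convolution
operators with exponentially decaying kernels.

For Riccati equations we obtain analytic solutions without any condition on the
eigenvalues on the stability boundary.

\begin{corollary}
Let $A,B,Q,S,R$ be analytic near $t_0$.
\begin{enumerate}[label=(\alph*)]
\item Let $(A(t_0),B(t_0))$ be stabilizable in discrete time. If
\[
 A^*XA-X+Q-(A^*XB+S)(B^*XB+R)^{-1}(A^*XB+S)^*=0,\qquad B^*XB+R\succ0,
\]
has a Hermitian solution for every $t$ near $t_0$, then it has a complex
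Hermitian solution that is analytic near $t_0$.
\item Let $(A(t_0),B(t_0))$ be stabilizable in continuous time and let
$R(t_0)\succ0$. Then the same implication holds for
$A^*X+XA+Q-(XB+S)R^{-1}(XB+S)^*=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The solutions correspond to the solutions of \eqref{eq:lure} with $m$ rows
and invertible $L$. Their existence implies $\Phi_t\succeq0$ and
$\det\Phi_t\not\equiv0$. Apply Theorem~\ref{thm:local}(b).

(b) Choose $r>0$ that is not an eigenvalue of $A(t_0)$. Take $(rI-A)x-Bu$ as the
present state and $(rI+A)x+Bu$ as the next state. This defines a stabilizable
explicit discrete-time system. Its KYP matrix at $X$ is congruent to the
continuous-time KYP matrix at $2rX$. Solvability of the Riccati equation gives a
spectral factor that is invertible at $z=-1$, so $\Phi_t\succeq0$ and
$\det\Phi_t\not\equiv0$. Theorem~\ref{thm:local}(b) gives an analytic solution
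whose KYP matrix has rank at most $m$. The Schur complement of $R$ in that
matrix vanishes.
\end{proof}

\subsection{Worst-Case Gains}

Let $A,B,C,D$ be matrix polynomials such that $A(t)$ has spectral radius less
than one on $[-1,1]$. Put
\[
 \gamma_*=\max_{t\in[-1,1],\ |z|=1}\|C(zI-A)^{-1}B+D\|,\qquad
 \Pi_\gamma=\mat{0&0\\0&\gamma^2I}-\mat{C&D}^*\mat{C&D}.
\]
Let $\gamma_l$ be the infimum of all $\gamma\ge0$ for which \eqref{eq:kyp}, with
$E=I_n$ and weight $\Pi_\gamma$, has a polynomial solution of degree at most $l$
on $[-1,1]$. It follows from \cite{Bliman} that $\gamma_l\to\gamma_*$. We can
now treat the value $\gamma_*$ itself.

\begin{corollary}
\begin{enumerate}[label=(\alph*)]
\item Let $(A(t),B(t))$ be controllable for one $t$, and let $\delta\ge1$ bound
the degrees of $A$, $B$ and $\Pi_\gamma$. Then $\gamma_*$ is the least
$\gamma\ge0$ for which \eqref{eq:lmi} with $\Pi=\Pi_\gamma$ has a solution of
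degree at most $\varrho$ with $d\ne0$.
\item If the maximum $\gamma_*$ is attained at only finitely many pairs $(t,z)$,
then $\gamma_l=\gamma_*$ for some $l$, and this infimum is attained. No
controllability is needed.
\end{enumerate}
\end{corollary}

\begin{proof}
The Popov function of $\Pi_\gamma$ is nonnegative for all $t\in[-1,1]$ exactly
when $\gamma\ge\gamma_*$. So (a) is Theorem~\ref{thm:degree}. In (b) let
$\gamma=\gamma_*$. The system is stable and hence sign-controllable, all but
finitely many $t$ are strict, and $\det\Phi_t\not\equiv0$ for every $t$. Apply
Theorem~\ref{thm:poly}.
\end{proof}

\section{Conclusions and Outlook}

For R-controllable analytic families in one parameter with a system space of
constant dimension, a nonnegative Popov function is enough for an analytic
solution of the KYP inequality. The Lur'e equation has analytic solutions with
$q$ rows locally over $\C$, and with $q+1$ rows globally over either field. On a
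compact interval, a parity condition on the palindromic pencil decides whether
the extra row is needed. For explicit polynomial families that are controllable
at one point, the frequency condition is equivalent to a single semidefinite
problem of polynomial size.

Two questions remain open. We have made no attempt to optimize the bound
$\varrho$, which is too large for routine computation, and we do not know its
true order. It would also be useful to characterize the existence of global
analytic solutions when the family is only stabilizable and strictness fails on
a whole subinterval.

\begin{thebibliography}{99}\small

\bibitem{BV} D.~Bankmann and M.~Voigt. On linear-quadratic optimal control of
implicit difference equations. arXiv:1703.01217, 2017.

\bibitem{BM} E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets.
\emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem{BPSV} G.~Blekherman, D.~Plaumann, R.~Sinn, and C.~Vinzant. Low-rank
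sum-of-squares representations on varieties of minimal degree.
\emph{Int. Math. Res. Not.}, 2019(1):33--54, 2019.

\bibitem{Bliman} P.-A. Bliman. An existence result for polynomial solutions of
parameter-dependent LMIs. \emph{Systems Control Lett.}, 51:165--169, 2004.

\bibitem{BR} J.~Bochnak and J.-J. Risler. Le th\'eor\`eme des z\'eros pour les
vari\'et\'es analytiques r\'eelles de dimension 2.
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 8:353--363, 1975.

\bibitem{Chesi} G.~Chesi. Exact robust stability analysis of uncertain systems
with a scalar parameter via LMIs. \emph{Automatica}, 49:1083--1086, 2013.

\bibitem{Delchamps} D.~F. Delchamps. Analytic feedback control and the algebraic
Riccati equation. \emph{IEEE Trans. Automat. Control}, 29:1031--1033, 1984.

\bibitem{Djokovic} D.~\v Z. Djokovi\'c. Hermitian matrices over polynomial
rings. \emph{J. Algebra}, 43:359--374, 1976.

\bibitem{FRS} J.~F. Fernando, J.~M. Ruiz, and C.~Scheiderer. Sums of squares of
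linear forms. \emph{Math. Res. Lett.}, 13:947--956, 2006.

\bibitem{Forster} O.~Forster. \emph{Lectures on Riemann Surfaces}. Springer,
New York, 1981.

\bibitem{GS} P.~Gille and T.~Szamuely. \emph{Central Simple Algebras and Galois
Cohomology}. Cambridge University Press, 2006.

\bibitem{Gusev} S.~V. Gusev. Parameter-dependent S-procedure and Yakubovich
lemma. arXiv:math/0612794, 2006.

\bibitem{HS} C.~Hanselka and R.~Sinn. Positive semidefinite univariate matrix
polynomials. \emph{Math. Z.}, 292:83--101, 2019.

\bibitem{Hilbert} D.~Hilbert. \"Uber tern\"are definite Formen.
\emph{Acta Math.}, 17:169--197, 1893.

\bibitem{Lam} T.~Y. Lam. \emph{Introduction to Quadratic Forms over Fields}.
American Mathematical Society, Providence, 2005.

\bibitem{LR} P.~Lancaster and L.~Rodman. \emph{Algebraic Riccati Equations}.
Clarendon Press, Oxford, 1995.

\bibitem{Landau} E.~Landau. \"Uber die Darstellung definiter Funktionen durch
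Quadrate. \emph{Math. Ann.}, 62:272--285, 1906.

\bibitem{Marshall} M.~Marshall. Polynomials non-negative on a strip.
\emph{Proc. Amer. Math. Soc.}, 138:1559--1567, 2010.

\bibitem{RR} A.~C.~M. Ran and L.~Rodman. On parameter dependence of solutions of
algebraic Riccati equations. \emph{Math. Control Signals Systems}, 1:269--284,
1988.

\bibitem{Rantzer} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma.
\emph{Systems Control Lett.}, 28:7--10, 1996.

\bibitem{Rellich} F.~Rellich. \emph{Perturbation Theory of Eigenvalue Problems}.
Gordon and Breach, New York, 1969.

\bibitem{WT} J.~C. Willems and H.~L. Trentelman. On quadratic differential
forms. \emph{SIAM J. Control Optim.}, 36:1703--1749, 1998.

\bibitem{Witt} E.~Witt. Zerlegung reeller algebraischer Funktionen in Quadrate.
Schiefk\"orper \"uber reellem Funktionenk\"orper.
\emph{J. Reine Angew. Math.}, 171:4--11, 1934.

\bibitem{ZTI} X.~Zhang, P.~Tsiotras, and T.~Iwasaki. Lyapunov-based exact
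stability analysis and synthesis for linear single-parameter dependent systems.
\emph{Internat. J. Control}, 83:1823--1838, 2010.

\end{thebibliography}
\end{document}
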